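# Exact structured backward errors of optimal control pencils with arbitrary Hermitian cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the structured backward error of a purely imaginary approximate eigenvalue of the even pencil of linear-quadratic optimal control. The cost matrix is an arbitrary Hermitian matrix. Any selection of the blocks $J,R,E,B,Q,S$ may be perturbed. The perturbations are complex, preserve the symmetry of each block, and are measured in a weighted Frobenius norm without definiteness constraints. The result is a min-max formula in at most five real variables, built from an eigenvalue whose index is given by the inertia of the pencil at the chosen point. We also obtain the eigenpair backward error in closed form when the cost is fixed and both the Hermitian and the skew-Hermitian part of $J-R+\lambda E$ may vary. This replaces the bounds that Mehl, Mehrmann and Sharma proved for $Q=0$ by exact values and answers two questions from their paper.

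## 1. Introduction

This paper is concerned with backward errors for the even matrix pencil

$$
L(z)=\begin{bmatrix}0&J-R&B\\ (J-R)^*&Q&P\\ B^*&P^*&S\end{bmatrix}
+z\begin{bmatrix}0&E&0\\-E^*&0&0\\0&0&0\end{bmatrix}. \tag{1.1}
$$

Here $J\in\mathbb C^{n,n}$ is skew-Hermitian, $R,E,Q\in\mathbb C^{n,n}$ and $S\in\mathbb C^{m,m}$ are Hermitian, and $B,P\in\mathbb C^{n,m}$, with $n\ge1$ and $m\ge0$. The pencil encodes the optimality conditions for the system $E\dot x=(J-R)x+Bu$ with the cost matrix

$$W=\begin{bmatrix}Q&P\\P^*&S\end{bmatrix}.$$

Indefinite matrices $W$ occur in $H_\infty$ control and in passivity analysis. In these problems imaginary eigenvalues obstruct stabilizing solutions. One therefore asks how much the data must change before a given $\lambda\in i\mathbb R$ becomes an eigenvalue.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The Moore–Penrose inverse is denoted by $A^\dagger$, and $\Pi_x=I-xx^\dagger$ for a vector $x$. The $k$th smallest eigenvalue of a Hermitian matrix $A$ is $\Lambda_k(A)$. The set $i\mathbb R$ includes $0$, and $\inf\emptyset=\infty$. We also put

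$$I_0=[\,I_n\ \ 0\,]\in\mathbb C^{n,n+m},\qquad \mathcal K(G,W)=\begin{bmatrix}0&G\\G^*&W\end{bmatrix}.$$

Mehl, Mehrmann and Sharma [10] studied the case $Q=0$, $P=0$, $S>0$. For perturbations in $J,R,E,B$, their Theorem 6.3 gives the block-structure-preserving backward errors, together with lower and upper bounds for the symmetry-structure-preserving eigenpair error. They found the symmetry-structure-preserving eigenvalue error for the selections $\{J,R\}$ and $\{J,R,B\}$. For $\{R,E\}$ they posed both the eigenpair and the eigenvalue error as problems [10, Section 4.2]. Baghel and Sharma [1] later used doubly structured mappings to compute or estimate further backward errors of the same pencil with $Q=0$, including errors with a semidefiniteness constraint.

Several related distances have been studied. Bora, Karow, Mehl and Sharma [3] treat Hermitian and even pencils without block structure. Overton and Van Dooren [13] characterize the complex passivity radius, with no symmetry imposed on the system matrices. Block perturbations of Rosenbrock matrices are treated in [9], and dissipative Hamiltonian pencils in [2]. Numerical methods for the distance to singularity under general linear structures can be found in [6, 12].

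When $Q=0$, $P=0$ and $S>0$, an imaginary $\lambda$ is an eigenvalue of (1.1) exactly when $J-R+\lambda E$ is singular. For general $W$ there is no such reduction, and one needs the structured distance to singularity of an indefinite saddle point matrix. Our main result, Theorem 4.3, determines this distance for every Hermitian $W$ and arbitrary nonnegative weights on $J,R,E,B,Q,S$. The block $P$ stays fixed.

The new tools are Lemmas 4.1 and 4.2, which convert a weighted Frobenius norm into spectral norms of shifted matrices. We combine them with a known strategy: bound the distance by a parameter-dependent eigenvalue, and construct a perturbation from an eigenvector at the best parameter [3, 5, 13, 14].

Section 2 collects standard facts, and Section 3 defines the backward errors. Section 4 treats perturbations in all six blocks. Section 5 keeps the cost fixed and contains the eigenpair formula. Section 6 gives two examples.

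## 2. Preliminaries

We begin with a known mapping result, see [7] and [1, Theorem 6], stated so that zero vectors are allowed.

**Lemma 2.1.** *Let $x,r\in\mathbb C^n$ and $e,y\in\mathbb C^{n+m}$. The equations $Ze=r$, $Z^*x=y$ are solvable if and only if $x^*r=y^*e$, $r=0$ when $e=0$, and $y=0$ when $x=0$. The solutions are then $\widehat Z+\Pi_xZ_0\Pi_e$, where $Z_0$ is arbitrary and*

$$\widehat Z=re^\dagger+(yx^\dagger)^*\Pi_e .$$

*Proof.* The conditions are clearly necessary. If they hold, substitution shows that $\widehat Z$ is a solution. The homogeneous equations say that $Z=\Pi_xZ\Pi_e$. ∎

The next lemma belongs to the classical theory of quadratic forms on subspaces, see [4].

**Lemma 2.2.** *Let $G\in\mathbb C^{n,n+m}$ and let $W\in\mathbb C^{n+m,n+m}$ be Hermitian.*

1. *Suppose that $\mathcal K(G,W)$ is nonsingular and has $n+\nu$ negative eigenvalues. Then $0\le\nu\le m$, and for all small $\tau>0$ the matrix $G^*G+\tau W$ is nonsingular and has exactly $\nu$ negative eigenvalues.*
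2. *Suppose that $\mathcal K(G,W)$ is singular, and let $k_+,k_-$ be positive integers with $k_++k_-=m+2$. Then for some sign $\sigma$ there is a $k_\sigma$-dimensional subspace of $\ker G$ on which $\sigma W$ is negative semidefinite.*

*Proof.* 1) For small $\tau>0$, replacing the zero block by $-\tau I_n$ does not change the inertia. The Schur complement of this block is $W+\tau^{-1}G^*G$. This gives the eigenvalue count and $\nu\ge0$. The same argument for $-\mathcal K(G,W)$ gives $\nu\le m$.

2) Let $(d_+,d_-,d_0)$ be the inertia of $W$ restricted to $\ker G$, and let $(x,v)\neq0$ be a null vector of $\mathcal K(G,W)$. If $v=0$, then $G^*x=0$, so $\dim\ker G\ge m+1$. If $v\ne0$, then $v\in\ker G$ and $Wv=-G^*x$ is orthogonal to $\ker G$, so $d_0\ge1$. In both cases

$$(d_-+d_0)+(d_++d_0)=\dim\ker G+d_0\ge m+1 .$$

Hence $d_-+d_0\ge k_+$ or $d_++d_0\ge k_-$. ∎

The following stationarity argument is familiar from structured singular values and stability radii [3, 5, 14]. It allows multiple eigenvalues because there are only two parameters.

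**Lemma 2.3.** *Let $A(\xi)$ be a Hermitian matrix depending smoothly on $\xi\in\mathbb R^2$, and let $\xi_0$ be a local maximizer of $\Lambda_k(A(\xi))$. Then there is a unit eigenvector $v$ for $\Lambda_k(A(\xi_0))$ such that $v^*\partial_jA(\xi_0)v=0$ for $j=1,2$.*

*Proof.* Consider the pairs $(v^*\partial_1A(\xi_0)v,\ v^*\partial_2A(\xi_0)v)$, where $v$ runs through the unit vectors of the eigenspace. By the Toeplitz–Hausdorff theorem they form a compact convex set.

If this set does not contain $0$, there is $d\in\mathbb R^2$ such that $d_1\partial_1A(\xi_0)+d_2\partial_2A(\xi_0)$ is positive definite on the eigenspace. The eigenvalues of this compression are the derivatives, in direction $d$, of the eigenvalues issuing from $\Lambda_k(A(\xi_0))$, see [8, Chapter II]. All of these eigenvalues would increase, which contradicts maximality. ∎

## 3. Structured eigenpair and eigenvalue backward errors

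Fix weights $w_J,w_R,w_E,w_B,w_Q,w_S\ge0$. For $\Delta=(\Delta_J,\Delta_R,\Delta_E,\Delta_B,\Delta_Q,\Delta_S)$, let $L_\Delta(z)$ be the pencil (1.1) with $J$ replaced by $J-w_J\Delta_J$, and likewise for the other five blocks. Let $\|\Delta\|_F^2$ be the sum of the six squared Frobenius norms. We consider two classes of complex perturbations.

1. In the *block-structure-preserving* class $\mathcal B$, the matrices $\Delta_Q,\Delta_S$ are Hermitian and the others are arbitrary.
2. In the *symmetry-structure-preserving* class $\mathcal S$, we require in addition that $\Delta_J$ is skew-Hermitian and that $\Delta_R,\Delta_E$ are Hermitian.

For $\mathcal C\in\{\mathcal B,\mathcal S\}$ and $x\in\mathbb C^{2n+m}\setminus\{0\}$, define

$$\eta^{\mathcal C}(\lambda,x)=\inf\{\|\Delta\|_F \mid \Delta\in\mathcal C,\ L_\Delta(\lambda)x=0\},\qquad
\eta^{\mathcal C}(\lambda)=\inf_{x\ne0}\eta^{\mathcal C}(\lambda,x).$$

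The conditions $L_\Delta(\lambda)x=0$ and $\det L_\Delta(\lambda)=0$ define closed sets, so finite backward errors are attained. A zero weight keeps a block fixed. The complex backward errors of [10] correspond to $w_Q=w_S=0$ and $w_J,w_R,w_E,w_B\in\{0,1\}$.

Except in Corollary 5.3, we assume from now on that $\lambda=i\omega$ with $\omega\in\mathbb R$. Then

$$L(\lambda)=\mathcal K(G,W),\qquad G=[\,J-R+\lambda E\ \ \ B\,].$$

Set

$$
\begin{aligned}
&a=w_R^2,\quad b=w_J^2+\omega^2w_E^2&&\text{for }\mathcal S,\\
&a=b=w_J^2+w_R^2+\omega^2w_E^2&&\text{for }\mathcal B,
\end{aligned}\tag{3.1}
$$

and

$$p=\frac{a+b}2,\qquad q=\frac{b-a}2,\qquad
\gamma=\begin{cases}\sqrt q&\text{if }q\ge0,\\ i\sqrt{-q}&\text{if }q<0.\end{cases}\tag{3.2}$$

A *reduced perturbation* is a tuple $(H,K,\Delta_B,\Delta_Q,\Delta_S)$ in which $H,K\in\mathbb C^{n,n}$ and $\Delta_Q,\Delta_S$ are Hermitian. Its norm is again the joint Frobenius norm. It produces the matrix $\mathcal K(G',W')$, where

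$$X=\sqrt a\,H+i\sqrt b\,K,\qquad G'=G-[\,X\ \ w_B\Delta_B\,],\qquad W'=W-\operatorname{diag}(w_Q\Delta_Q,w_S\Delta_S).\tag{3.3}$$

**Lemma 3.1.** *For every $\Delta\in\mathcal C$, the matrix $L_\Delta(\lambda)$ is produced by a reduced perturbation of norm at most $\|\Delta\|_F$. Conversely, every reduced perturbation produces $L_\Delta(\lambda)$ for some $\Delta\in\mathcal C$ of no larger norm. This $\Delta$ has the same $\Delta_B,\Delta_Q,\Delta_S$, and the ranks of $\Delta_J,\Delta_R,\Delta_E$ are at most $\operatorname{rank}[H\ K]$.*

*Proof.* We must match $X$ with $w_J\Delta_J-w_R\Delta_R+\lambda w_E\Delta_E$. Quotients with a zero denominator are read as zero.

For $\mathcal S$, put $H=-\Delta_R$ and $K=(-iw_J\Delta_J+\omega w_E\Delta_E)/\sqrt b$. The Cauchy–Schwarz inequality gives $\|K\|_F^2\le\|\Delta_J\|_F^2+\|\Delta_E\|_F^2$. Conversely, take $\Delta_R=-H$, $\Delta_J=iw_JK/\sqrt b$ and $\Delta_E=\omega w_EK/\sqrt b$.

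For $\mathcal B$, define $H,K$ by $H+iK=X/\sqrt a$. Then $\|H\|_F^2+\|K\|_F^2=\|X\|_F^2/a$, and the Cauchy–Schwarz inequality applies again. Conversely, take $(\Delta_J,\Delta_R,\Delta_E)=(w_JX,-w_RX,\bar\lambda w_EX)/a$. ∎

## 4. Perturbations in $J$, $R$, $E$, $B$, $Q$ and $S$

### 4.1. Weighted norms and shifted matrices

When $a\ne b$, the Hermitian and skew-Hermitian parts of $X$ carry different weights. This is the reason why only bounds are obtained in [10]. The next two lemmas account for the difference by a scalar shift.

In both proofs we may assume $b\ge a$, so that $\gamma$ is real. Indeed, if $a>b$, put $X'=\sqrt b\,K+i\sqrt a\,(-H)$ and $\gamma'=\sqrt{-q}$. Then $X-\gamma\zeta I=i(X'-\gamma'\zeta I)$ for all $\zeta\in\mathbb C$, and the roles of $a$ and $b$ are exchanged. In Lemma 4.2 one also replaces $y$ by $iy$. We will repeatedly use $p-q=a$ and $p+q=b$.

**Lemma 4.1.** *Let $a,b\ge0$ and $p>0$, let $H,K$ be Hermitian, and put $X=\sqrt aH+i\sqrt bK$. Then there is $s\in\mathbb R$ such that*

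$$\frac1p\,\|X-\gamma(t+is)I\|^2+s^2-t^2\le\|H\|_F^2+\|K\|_F^2\qquad\text{for all }t\in\mathbb R.\tag{4.1}$$

*Proof.* Let $[c-d,c+d]$ be the smallest interval that contains $0$ and the eigenvalues of $K$. Then

$$\|K-cI\|\le d,\qquad 2(c^2+d^2)=(c+d)^2+(c-d)^2\le\|K\|_F^2.$$

This is the estimate behind Mirsky's bound for the spread [11]. Choose $s=2\gamma c/\sqrt b$.

For a unit vector $x$, write $Hx=\alpha x+h$ and $Kx=\beta x+\ell$ with $\alpha,\beta\in\mathbb R$ and $h,\ell\perp x$. By orthogonality and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|(X-\gamma(t+is)I)x\|^2&=(\sqrt a\alpha-\gamma t)^2+(\sqrt b\beta-\gamma s)^2+\|\sqrt a\,h+i\sqrt b\,\ell\|^2\\
&\le p(\alpha^2+t^2)+(\sqrt b\beta-\gamma s)^2+2p(\|h\|^2+\|\ell\|^2).
\end{aligned}
$$

Our choice of $s$ gives

$$(\sqrt b\beta-\gamma s)^2+ps^2=b\beta^2-4q\beta c+4qc^2=2p\big(c^2+(\beta-c)^2\big)-a(\beta-2c)^2 .$$

Consequently,

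$$\frac1p\|(X-\gamma(t+is)I)x\|^2+s^2-t^2\le\big(\alpha^2+2\|h\|^2\big)+2\big(c^2+\|(K-cI)x\|^2\big).$$

In an orthonormal basis starting with $x$, the first bracket is the contribution of the first row and column to $\|H\|_F^2$. The second term is at most $2(c^2+d^2)\le\|K\|_F^2$. ∎

It is essential that $s$ does not depend on $x$, because we will use (4.1) on a whole subspace. The second lemma is a converse in the form of a mapping result.

**Lemma 4.2.** *Let $a,b\ge0$ and $p>0$. Let $x,y\in\mathbb C^n$ and $s,t\in\mathbb R$ satisfy $\|x\|=1$ and*

$$pt+\operatorname{Re}(\gamma\,x^*y)=0.\tag{4.2}$$

*Then there are Hermitian $H,K$ with $\operatorname{rank}[H\ K]\le2$ such that $Y=\sqrt aH+i\sqrt bK-\gamma(t+is)I$ satisfies*

$$Y^*x=y,\qquad Yy=\|y\|^2x,$$

*and*

$$\|H\|_F^2+\|K\|_F^2\le\frac{\|y\|^2}p+s^2-t^2 .$$

*Proof.* Write $y=(\xi-i\chi)x+f$ with $\xi,\chi\in\mathbb R$ and $f\perp x$. Condition (4.2) says that $t=-\gamma\xi/p$. Define

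$$\alpha=\frac{\sqrt a\,\xi}p,\qquad\beta=\frac{\chi+\gamma s}{\sqrt b},\qquad\delta=\frac{\gamma s-q\chi/p}{\sqrt b},$$

$$H=\alpha xx^*+\frac{\sqrt a}{2p}(xf^*+fx^*),\qquad K=\beta xx^*-\frac{i\sqrt b}{2p}(xf^*-fx^*)+\delta ff^\dagger .$$

These matrices are Hermitian, their ranges lie in $\operatorname{span}\{x,f\}$, and

$$\sqrt aH+i\sqrt bK=(\sqrt a\alpha+i\sqrt b\beta)xx^*+xf^*-\frac qp fx^*+i\sqrt b\,\delta ff^\dagger .$$

The definitions give

$$\sqrt a\alpha+i\sqrt b\beta-\gamma(t+is)=\xi+i\chi,\qquad i\sqrt b\,\delta-\gamma(t+is)=\frac qp(\xi-i\chi).$$

It follows that

$$Y^*x=y,\qquad Yx=(\xi+i\chi)x-\frac qpf,\qquad Yf=\|f\|^2x+\frac qp(\xi-i\chi)f,$$

and hence $Yy=\|y\|^2x$.

Finally, $\|H\|_F^2+\|K\|_F^2=\alpha^2+\beta^2+\delta^2+\|f\|^2/p$. Expanding the squares gives

$$\alpha^2=\frac{\xi^2}p-t^2,\qquad\beta^2+\delta^2=\frac{\chi^2}p+s^2-\frac ab\Big(s-\frac{\gamma\chi}p\Big)^2 .$$

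Since $\|y\|^2=\xi^2+\chi^2+\|f\|^2$, the norm bound follows. ∎

### 4.2. The eigenvalue backward error

If $L(\lambda)$ is singular, the backward error is zero. Otherwise define, for $\sigma=\pm1$,

$$k_\sigma=1-n+\text{(number of negative eigenvalues of }\sigma L(\lambda)).$$

By Lemma 2.2, we have $1\le k_\sigma\le m+1$ and $k_++k_-=m+2$. For $\zeta\in\mathbb C$ and $u\in\mathbb R^2$, put

$$G_\zeta=G-\gamma\zeta I_0,\qquad D_u=\operatorname{diag}(w_Qu_1I_n,\,w_Su_2I_m),\qquad\Omega=\operatorname{diag}(pI_n,\,w_B^2I_m).$$

For a Hermitian matrix $M$ of order $n+m$, let

$$\mu_k(M)=\inf\{\mu\ge0\mid M-\mu\Omega\text{ is negative semidefinite on some subspace of dimension }k\}.$$

If $\Omega>0$, this is simply $\max\{0,\Lambda_k(\Omega^{-1/2}M\Omega^{-1/2})\}$. The general definition accommodates zero weights.

**Theorem 4.3.** *Let $L(z)$ be as in (1.1), with an arbitrary Hermitian $W$, and let $\lambda\in i\mathbb R$ be such that $L(\lambda)$ is nonsingular. Let $\mathcal C\in\{\mathcal B,\mathcal S\}$, let the six weights be nonnegative, and let $p,\gamma$ be given by (3.1) and (3.2). Define*

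$$F_\sigma(s,u)=s^2+\|u\|^2+\sup_{t\in\mathbb R,\ \tau>0}\Big\{\mu_{k_\sigma}\big(G_{t+is}^*G_{t+is}+\tau(\sigma W-D_u)\big)-t^2\Big\}.$$

*Then, as an equality in $[0,\infty]$,*

$$\eta^{\mathcal C}(\lambda)^2=\min_{\sigma=\pm1}\ \min_{s\in\mathbb R,\ u\in\mathbb R^2}F_\sigma(s,u).\tag{4.3}$$

*If this value is finite, it is attained by a perturbation in which $\Delta_J,\Delta_R,\Delta_E$ have rank at most two and $\Delta_B,\Delta_Q,\Delta_S$ have rank at most one.*

*Proof.* By Lemma 3.1 it suffices to consider reduced perturbations. Vectors $v\in\mathbb C^{n+m}$ are partitioned as $v=(v_1,v_2)$ with $v_1\in\mathbb C^n$.

"$\ge$": We may assume that $\eta^{\mathcal C}(\lambda)$ is finite. Take a reduced perturbation of this norm for which $\mathcal K(G',W')$ is singular. By Lemma 2.2 there are a sign $\sigma$ and a subspace $\mathcal V\subseteq\ker G'$ of dimension $k_\sigma$ on which $\sigma W'\le0$. With $u=(\|\Delta_Q\|_F,\|\Delta_S\|_F)$ we have $\sigma W-D_u\le\sigma W'$. Hence $\sigma W-D_u\le0$ on $\mathcal V$.

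Let $p>0$. For $v\in\mathcal V$ and $\zeta\in\mathbb C$, we have $G_\zeta v=(X-\gamma\zeta I)v_1+w_B\Delta_Bv_2$. The Cauchy–Schwarz inequality gives

$$\|G_\zeta v\|^2\le\Big(\frac1p\|X-\gamma\zeta I\|^2+\|\Delta_B\|_F^2\Big)\,v^*\Omega v .$$

Thus, for all $\zeta\in\mathbb C$ and $\tau>0$,

$$\mu_{k_\sigma}\big(G_\zeta^*G_\zeta+\tau(\sigma W-D_u)\big)\le\frac1p\|X-\gamma\zeta I\|^2+\|\Delta_B\|_F^2.\tag{4.4}$$

With $s$ from Lemma 4.1 we obtain $F_\sigma(s,u)\le\eta^{\mathcal C}(\lambda)^2$. If $p=0$, then $X=0$ and $\gamma=0$. In that case (4.4) holds without the first term on the right, and we take $s=0$.

"$\le$": Fix $\sigma,s,u$ with $F:=F_\sigma(s,u)<\infty$, and write $k=k_\sigma$. Taking $t=0$ shows that $F\ge s^2+\|u\|^2$. We prove the following statement.

*Claim.* There are Hermitian $H,K$, a matrix $\Delta_B$ and $\vartheta\in[0,1]$ such that $\mathcal K(G',\sigma W-\vartheta D_u)$ is singular and

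$$\|H\|_F^2+\|K\|_F^2+\|\Delta_B\|_F^2\le F-\|u\|^2,\qquad\operatorname{rank}[H\ K]\le2,\qquad\operatorname{rank}\Delta_B\le1 .$$

Suppose that the claim holds, and let $(x_1,x_2,x_3)\neq0$ be a null vector of the singular matrix. Put

$$\Delta_Q=\sigma\vartheta u_1\,x_2x_2^\dagger,\qquad\Delta_S=\sigma\vartheta u_2\,x_3x_3^\dagger .$$

Then $(\sigma x_1,x_2,x_3)$ is a null vector of $\mathcal K(G',W')$, and the squared norm of the reduced perturbation is at most $F$. Together with the first part, this proves (4.3), the attainment of its minimum, and the rank statement.

We first prove the claim for $a,b,w_B>0$. This assumption is removed in Step 4.

*Step 1: the inertia.* Consider the path

$$\mathcal K_\vartheta=\mathcal K(G_{i\vartheta s},\ \sigma W-\vartheta D_u),\qquad0\le\vartheta\le1.$$

Suppose that some $\mathcal K_\vartheta$ has a null vector $(x_1,x_2,x_3)\ne0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{x_1,x_2\}$, and take $X=i\vartheta\gamma s\Pi$ and $\Delta_B=0$. The same vector is then a null vector of $\mathcal K(G',\sigma W-\vartheta D_u)$. We have $H=0$ if $b\ge a$, and $K=0$ if $a>b$. Therefore

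$$\|H\|_F^2+\|K\|_F^2\le\frac{2|q|s^2}{\max\{a,b\}}\le s^2\le F-\|u\|^2,$$

and the claim holds.

We may thus assume that every $\mathcal K_\vartheta$ is nonsingular. The matrix $\mathcal K_0$ is congruent to $\sigma L(\lambda)$ through $\operatorname{diag}(\sigma I_n,I_{n+m})$. Hence $\mathcal K_1$ has $n+k-1$ negative eigenvalues. Put

$$W_u=\sigma W-D_u,\qquad M(t,\tau)=G_{t+is}^*G_{t+is}+\tau W_u,$$

$$\varphi(t,\tau)=\Lambda_k\big(\Omega^{-1/2}M(t,\tau)\Omega^{-1/2}\big)-t^2.\tag{4.5}$$

By Lemma 2.2, $\varphi(0,\tau)>0$ for small $\tau>0$. So $\widehat\varphi=\sup\varphi$ satisfies

$$0<\widehat\varphi\le F-s^2-\|u\|^2 .$$

*Step 2: a stationary vector.* The supremum need not be attained, so we use a penalty. For $0<\varepsilon\le1$, the function

$$\varphi(t,e^\theta)-\varepsilon\sqrt{1+t^2+\theta^2}$$

attains its maximum on $\mathbb R^2$. The values of $\varphi$ at the maximizers tend to $\widehat\varphi$ as $\varepsilon\to0$.

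The penalized function is the $k$th eigenvalue of a smooth Hermitian family, so Lemma 2.3 applies at a maximizer $(t,\theta)$. Multiply the resulting eigenvector by $\Omega^{-1/2}$ and call the product $v$. With $\tau=e^\theta$, $g=G_{t+is}v$ and $\mu=\varphi(t,\tau)+t^2$, we get

$$v^*\Omega v=1,\qquad G_{t+is}^*g+\tau W_uv=\mu\Omega v,\tag{4.6}$$

$$|\tau\,v^*W_uv|\le\varepsilon,\qquad|t+\operatorname{Re}(\gamma\,g^*v_1)|\le\varepsilon/2 .$$

In particular, $\big|\|g\|^2-\mu\big|\le\varepsilon$. Since $\|v_1\|^2\le1/p$, it follows that

$$|t|\le\frac\varepsilon2+\sqrt{\frac{|q|}p}\,\sqrt{\widehat\varphi+t^2+\varepsilon}.$$

Here $|q|<p$, because $a,b>0$. Thus $t$ stays bounded as $\varepsilon\to0$, and so do $v$, $g$ and $\mu$.

Choose a sequence $\varepsilon\to0$ along which these quantities converge and $\tau$ converges in $[0,\infty]$. Denote the limits by the same letters. They satisfy

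$$v^*\Omega v=1,\qquad g=G_{t+is}v,\qquad\|g\|^2=\mu=\widehat\varphi+t^2>0,\qquad t+\operatorname{Re}(\gamma\,g^*v_1)=0.\tag{4.7}$$

If $\tau<\infty$, then (4.6) also holds in the limit. If $\tau=\infty$, dividing the second equation of (4.6) by $\tau$ before passing to the limit gives $W_uv=0$.

*Step 3: the perturbation.* By (4.7), Lemma 4.2 applies to $x=g/\sqrt\mu$ and $y=p\sqrt\mu\,v_1$. It yields $H,K$ for which $Y=X-\gamma(t+is)I$ satisfies

$$Yv_1=p\|v_1\|^2g,\qquad Y^*g=\mu pv_1 .$$

Put $\Delta_B=w_B\,gv_2^*$. Then

$$[\,Y\ \ w_B\Delta_B\,]v=g,\qquad[\,Y\ \ w_B\Delta_B\,]^*g=\mu\Omega v .$$

Since $G'=G_{t+is}-[\,Y\ \ w_B\Delta_B\,]$, we obtain $G'v=0$ and $G'^*g=G_{t+is}^*g-\mu\Omega v$.

If $\tau<\infty$, then (4.6) shows that $(g,\tau v)\ne0$ is a null vector of $\mathcal K(G',W_u)$. If $\tau=\infty$, then $(0,v)\ne0$ is a null vector. Moreover,

$$\|H\|_F^2+\|K\|_F^2+\|\Delta_B\|_F^2\le\mu p\|v_1\|^2+s^2-t^2+\mu w_B^2\|v_2\|^2=\widehat\varphi+s^2\le F-\|u\|^2 .$$

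This proves the claim with $\vartheta=1$.

*Step 4: zero weights.* For general $a,b,w_B\ge0$ and $\varepsilon>0$, replace $(a,b,w_B^2)$ by $(a+\varepsilon,b+\varepsilon,w_B^2+\varepsilon)$. This leaves $\gamma$ and $k$ unchanged and replaces $\Omega$ by $\Omega+\varepsilon I$. Therefore it does not increase $\mu_k$ or $F$.

Steps 1–3 provide $H,K,\Delta_B,\vartheta$ for the modified parameters, and these are bounded independently of $\varepsilon$. Singularity, the norm bound and the rank bounds are all preserved in a subsequential limit $\varepsilon\to0$. This proves the claim in general. ∎

**Remark 4.4.** Let $\Omega>0$, and let $\varphi$ be as in (4.5).

1. If $k_\sigma=1$, then $\varphi$ is the minimum of the functions $\|G_{t+is}v\|^2+\tau v^*W_uv-t^2$ over $v^*\Omega v=1$. Each of them is concave in $(t,\tau)$, since $|q|\|v_1\|^2\le1$. Hence $\varphi$ is concave.
2. For any $k_\sigma$, suppose that $(t,\tau)$ is a *local* maximizer of $\varphi$ with $\varphi(t,\tau)+t^2>0$. Lemma 2.3 then applies without a penalty, and Step 3 constructs a perturbation that makes $L(\lambda)$ singular. This gives
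$$\eta^{\mathcal C}(\lambda)^2\le s^2+\|u\|^2+\varphi(t,\tau)\le F_\sigma(s,u).$$
Such a local value can therefore be used in place of $F_\sigma(s,u)$ without changing the minimum in (4.3).

## 5. Perturbations only in $J$, $R$, $E$ and $B$

Throughout this section $w_Q=w_S=0$, so the cost matrix is fixed.

### 5.1. Eigenvalue backward errors

We may now take $u=0$ in (4.3). The outer minimization is then one-dimensional, and a grid search has a guaranteed accuracy.

**Corollary 5.1.** *Under the assumptions of Theorem 4.3, let $w_Q=w_S=0$, $p>0$ and $\eta=\eta^{\mathcal C}(\lambda)<\infty$. Let $\Gamma\subset\mathbb R$ be a finite set such that every point of $[-\eta,\eta]$ lies within distance $h$ of $\Gamma$. Then*

$$\eta\le\min_{\sigma=\pm1,\ s\in\Gamma}F_\sigma(s,0)^{1/2}\le\eta+\sqrt2\,h .$$

*Proof.* The first inequality follows from (4.3). For the second, take an optimal reduced perturbation and a sign $\sigma$ as in the first part of the proof of Theorem 4.3. Define $f\ge0$ by

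$$f(s)^2=\|\Delta_B\|_F^2+s^2+\sup_t\Big\{\frac1p\|X-\gamma(t+is)I\|^2-t^2\Big\}.$$

By (4.4), $F_\sigma(s,0)\le f(s)^2$ for all $s$. By Lemma 4.1 there is $s_0$ with $|s_0|\le f(s_0)\le\eta$.

For a unit vector $x$,

$$\|(X-\gamma(t+is)I)x\|^2=\|(X-i\gamma sI)x\|^2-2t\operatorname{Re}(\bar\gamma\,x^*Xx)+|q|t^2 .$$

Therefore

$$f(s)=\sup_{\|x\|=1}\Big(\frac1p\|(X-i\gamma sI)x\|^2+s^2+c(x)\Big)^{1/2},$$

where $c(x)\ge0$ does not depend on $s$. It is finite because $f(s_0)<\infty$. Each function under the supremum is Lipschitz in $s$ with constant $\sqrt{1+|q|/p}\le\sqrt2$. Hence $f(s)\le\eta+\sqrt2\,|s-s_0|$. ∎

**Remark 5.2.** For the class $\mathcal B$ we have $\gamma=0$, so (4.3) becomes

$$\eta^{\mathcal B}(\lambda)^2=\min_{\sigma=\pm1}\ \sup_{\tau>0}\ \mu_{k_\sigma}(G^*G+\sigma\tau W).$$

Let $Q=0$, $P=0$, $S>0$ and $w_J=w_R=w_E=w_B=1$, and write $C=J-R+\lambda E$. Then $k_+=1$, $k_-=m+1$ and $p=2+|\lambda|^2$. The two suprema are the limits for $\tau\to\infty$ and $\tau\to0$, namely $\sigma_{\min}(C)^2/p$ and $\sigma_{\min}([\,C/\sqrt p\ \ B\,]^*)^2$. These are the squares of the two terms in the eigenvalue formula of [10, Theorem 6.3].

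For the pencils of [10], the symmetry-structure-preserving formula also simplifies, and it extends to all complex $\lambda$.

**Corollary 5.3.** *Let $Q=0$, $P=0$, let $S$ be nonsingular, and let $w_Q=w_S=0$. For $z\in\mathbb C$ put*

$$p_z=\tfrac12(w_J^2+w_R^2+|z|^2w_E^2),\qquad\gamma_z^2=\tfrac12(w_J^2-w_R^2-z^2w_E^2),$$

*with either choice of the square root $\gamma_z$. If $\lambda\in\mathbb C$, $p_\lambda>0$ and $L(\lambda)$ is nonsingular, then*

$$\eta^{\mathcal S}(\lambda)^2=\min_{z\in\{\lambda,-\bar\lambda\}}\ \min_{s\in\mathbb R}\ \sup_{t\in\mathbb R}\Big\{\frac{\sigma_{\min}\big(J-R+zE-\gamma_z(t+is)I\big)^2}{p_z}+s^2-t^2\Big\}.$$

*The expression in braces is concave in $t$.*

*Proof.* Taking the Schur complement of $S$ gives

$$|\det L(\lambda)|=|\det S|\,|\det(J-R+\lambda E)|\,|\det(J-R-\bar\lambda E)|,$$

and the same identity holds for the perturbed blocks. So for $z\in\{\lambda,-\bar\lambda\}$ we need the distance of $C=J-R+zE$ to singularity under perturbations $\sum_{j=1}^3c_jH_j$. Here $c=(iw_J,-w_R,zw_E)^T$, and $(H_1,H_2,H_3)=(-i\Delta_J,\Delta_R,\Delta_E)$ are Hermitian. Note that $\|c\|^2=2p_z$ and $c^Tc=-2\gamma_z^2$.

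Multiplying $C$, $c$ and $\gamma_z$ by a common number of modulus one changes neither this distance nor the expression in braces. We may thus assume $\gamma_z\ge0$. Then $\operatorname{Re}c\perp\operatorname{Im}c$. With $a=\|\operatorname{Re}c\|^2$ and $b=\|\operatorname{Im}c\|^2$, the numbers in (3.2) are $p=p_z$ and $\gamma=\gamma_z$.

A real orthogonal transformation of the triple $(H_1,H_2,H_3)$ preserves its norm, and a suitable one turns $\sum c_jH_j$ into $\sqrt aH+i\sqrt bK$. Now apply Theorem 4.3 at the point $0$, with $m=0$, $G=C$, $W=0$, and weights $\sqrt a$ for $R$, $\sqrt b$ for $J$ and zero otherwise. In this case $k_\pm=1$ and $\mu_1(G_\zeta^*G_\zeta)=\sigma_{\min}(C-\gamma\zeta I)^2/p$, which gives the formula. Concavity follows from Remark 4.4. ∎

### 5.2. Eigenpair backward errors

We return to $\lambda\in i\mathbb R$ and an arbitrary Hermitian $W$, and consider the class $\mathcal S$ with $a,b>0$. For $\lambda\neq0$ this means that $R$ and at least one of $J,E$ are perturbed.

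Partition $x=(x_1,x_2,x_3)$ and $L(\lambda)x=(r_1,r_2,r_3)$ according to (1.1), and put

$$\kappa=\frac qp,\qquad\varrho=\sqrt{\frac{ab}p},\qquad v=\begin{bmatrix}x_2\\x_3\end{bmatrix},\qquad e=\begin{bmatrix}x_2\\ w_Bx_3/\varrho\end{bmatrix},\qquad y=\begin{bmatrix}r_2\\ \varrho\,w_B^\dagger r_3\end{bmatrix}.$$

Note that $|\kappa|<1$. Let $c=1-\|\Pi_{x_1}x_2\|^2/\|e\|^2\in[0,1]$, with $c=0$ if $e=0$. Define a matrix $\widehat Z$ and a real-linear map $\mathcal T$ on $\mathbb C^{n,n+m}$ by

$$\widehat Z=r_1e^\dagger+(yx_1^\dagger)^*\Pi_e,\qquad\mathcal TZ=\Pi_{x_1}I_0Z^*I_0\Pi_e .$$

**Theorem 5.4.** *Let $\lambda\in i\mathbb R$, $x\ne0$, $w_Q=w_S=0$ and $a,b>0$. Then $\eta^{\mathcal S}(\lambda,x)$ is finite if and only if*

$$v^*Wv=0,\qquad r_1=0\ \text{ if }e=0,\qquad r_2=0\ \text{ if }x_1=0,\qquad r_3=0\ \text{ if }w_Bx_1=0 .$$

*In that case*

$$\eta^{\mathcal S}(\lambda,x)^2=\frac{\|X+X^*\|_F^2}{4a}+\frac{\|X-X^*\|_F^2}{4b}+\|\Delta_B\|_F^2,\tag{5.1}$$

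*where*

$$[\,X\ \ \varrho\Delta_B\,]=\widehat Z-\kappa\mathcal T\widehat Z+\frac{\kappa^2(1-\kappa\mathcal T)\big(1-\kappa^2(c+c^2)+\kappa^2\mathcal T^2\big)\mathcal T^2\widehat Z}{(1-\kappa^2c)(1-\kappa^2c^2)}.\tag{5.2}$$

*Proof.* By Lemma 3.1 we must minimize the right side of (5.1) over all $X,\Delta_B$ with

$$Xx_2+w_B\Delta_Bx_3=r_1,\qquad X^*x_1=r_2,\qquad w_B\Delta_B^*x_1=r_3 .$$

If $w_B=0$, then $r_3=0$ is necessary. In that case $\Delta_B=0$ at the minimum, so we may add the constraint $\Delta_B^*x_1=0$. For $Z=[\,X\ \ \varrho\Delta_B\,]$, the constraints thus become $Ze=r_1$ and $Z^*x_1=y$. Moreover, $y^*e-x_1^*r_1=v^*Wv$. Lemma 2.1 now gives the finiteness criterion. It also shows that the feasible set is $\widehat Z+\mathcal U$, where $\mathcal U=\{Z\mid Z=\Pi_{x_1}Z\Pi_e\}$.

With the real inner product $\langle Z,Z'\rangle=\operatorname{Re}\operatorname{trace}(Z^*Z')$, the objective equals

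$$\varrho^{-2}\big(\|Z\|_F^2+\kappa\operatorname{Re}\operatorname{trace}X^2\big)=\varrho^{-2}\langle Z,\ Z+\kappa I_0Z^*I_0\rangle .$$

The map $Z\mapsto I_0Z^*I_0$ is self-adjoint and has norm at most one, so the objective is strictly convex. Since $\widehat Z\perp\mathcal U$, the optimality condition is $Z-\widehat Z+\kappa\mathcal TZ=0$. Hence

$$Z=(1+\kappa\mathcal T)^{-1}\widehat Z=\widehat Z-\kappa\mathcal T\widehat Z+\kappa^2(1-\kappa\mathcal T)(1-\kappa^2\mathcal T^2)^{-1}\mathcal T^2\widehat Z .$$

In view of the polynomial identity

$$(1-\kappa^2\xi)\big(1-\kappa^2(c+c^2)+\kappa^2\xi\big)=(1-\kappa^2c)(1-\kappa^2c^2)-\kappa^4(\xi-c)(\xi-c^2),$$

formula (5.2) follows once we show that

$$(\mathcal T^2-c)(\mathcal T^2-c^2)\,\mathcal T^2\widehat Z=0.\tag{5.3}$$

If $e=0$, then $\mathcal T^2\widehat Z=0$, because $\Pi_{x_1}x_1=0$. Let $e\ne0$, and put $N=\Pi_{x_1}I_0\Pi_e$ and $d=\Pi_{x_1}x_2$. Then

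$$NN^*=\Pi_{x_1}-dd^*/\|e\|^2 .$$

So the nonzero eigenvalues of $NN^*$ and $N^*N$ belong to $\{1,c\}$. Also $NN^*d=cd$ and $N^*N(N^*d)=cN^*d$. The range of $\mathcal T$ lies in $\mathcal U$, and for $Z\in\mathcal U$ we have

$$\mathcal TZ=NZ^*N,\qquad\mathcal T^2Z=NN^*ZN^*N .$$

The definition of $\widehat Z$ shows that $\mathcal T\widehat Z=df_1^*+f_2(\Pi_eI_0^*x_1)^*$ for some vectors $f_1,f_2$. The vector $N\Pi_eI_0^*x_1=-d\,x_2^*x_1/\|e\|^2$ is a multiple of $d$. Thus, for some vector $f_3$,

$$\mathcal T^2\widehat Z=(Nf_1)(N^*d)^*+d\,(N^*f_3)^* .$$

Expand $Nf_1$ and $N^*f_3$ in eigenvectors of $NN^*$ and $N^*N$, respectively. Only nonzero eigenvalues occur. This writes $\mathcal T^2\widehat Z$ as a sum of eigenvectors of $Z\mapsto NN^*ZN^*N$ with eigenvalues $c$ and $c^2$, which proves (5.3). ∎

The upper bounds in [10, Theorems 4.10, 5.7, 5.11 and 6.3] result from keeping only the term $\widehat Z$ in (5.2). By strict convexity and the optimality condition, they are exact if and only if $\kappa\mathcal T\widehat Z=0$.

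## 6. Examples

**Example 6.1.** The open questions of [10] are illustrated there, in Example 4.11, by the data

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad R=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad E=B=Q=P=0,\quad S=I_2,\quad\lambda=\frac i4,$$

with $x=(0,0,1,1,0,0)^T$. Only $R$ and $E$ are perturbed, with unit weights. Thus $a=1$, $b=1/16$, $p=17/32$ and $\kappa=-15/17$.

The bounds of [10, Theorem 4.10] place the eigenpair error in $[1/\sqrt2,\sqrt{2.375}]$. In Theorem 5.4 we have $\mathcal T^2\widehat Z=0$. In the basis $(1,\pm1)^T/\sqrt2$, formula (5.2) gives

$$X=-\frac12\begin{bmatrix}1&15/17\\1&0\end{bmatrix},\qquad\text{so that}\qquad\eta^{\mathcal S}(\lambda,x)=\frac7{\sqrt{68}}\approx0.849 .$$

In Corollary 5.3 the expression in braces is even in $t$, because $J-R$ is real and $\gamma_\lambda$ is imaginary. By concavity its supremum is attained at $t=0$. With $\xi=i\gamma_\lambda s\in\mathbb R$, we obtain

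$$\eta^{\mathcal S}(\lambda)^2=\min_{\xi\in\mathbb R}\Big\{\frac{32}{17}\Big(\sqrt{(\xi+\tfrac12)^2+1}-\tfrac12\Big)^2+\frac{32}{15}\xi^2\Big\}.$$

Hence $\eta^{\mathcal S}(\lambda)\approx0.798$, whereas $\eta^{\mathcal B}(\lambda)\approx0.600$.

**Example 6.2.** Let $\rho>1$ and $\lambda=i$, and take

$$E=S=I_2,\quad J=-iI_2,\quad Q=-I_2,\quad P=0,\quad R=\operatorname{diag}(\rho,1),\quad B=\operatorname{diag}(1,\rho).$$

Perturb $J,R,B$ with unit weights, so that $\gamma=0$ and $\Omega=I$. The matrix $L(i)$ is nonsingular. For either sign $\sigma$, the four eigenvalues of $G^*G+\sigma\tau W$ are

$$\frac{\rho^2+1}2\pm\sqrt{\Big(\tau\pm\frac{\rho^2-1}2\Big)^2+\rho^2},$$

with independent signs. Exactly one of them is negative for small $\tau>0$, so $k_+=k_-=2$. The second smallest eigenvalue is largest at $\tau=(\rho^2-1)/2$, and Theorem 4.3 gives

$$\eta^{\mathcal S}(i)=\frac{\rho-1}{\sqrt2}.$$

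The smallest eigenvalue is negative for all $\tau>0$, so an interior eigenvalue is really needed in (4.3). If $Q$ is replaced by zero, the backward error equals $1$ for every $\rho>1$. Neglecting $Q$ can therefore overestimate the error by an arbitrarily large factor.

## 7. Conclusions

For $\lambda\in i\mathbb R$, Theorem 4.3 gives the block- and symmetry-structure-preserving eigenvalue backward errors of (1.1) for every Hermitian cost matrix and every selection of the blocks $J,R,E,B,Q,S$. The table summarizes the symmetry-structure-preserving results for nonzero imaginary $\lambda$. The entries from [10] assume $Q=0$, $P=0$ and $S>0$.

| perturbed blocks | eigenpair, [10] | eigenpair, here | eigenvalue, [10] | eigenvalue, here |
|---|---|---|---|---|
| $J,R$, with or without $B$ | formula | Theorem 5.4 | formula | Theorem 4.3 |
| $R,E$, with or without $B$ | bounds | Theorem 5.4 | – | Theorem 4.3 |
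| $J,R,E$, with or without $B$ | bounds | Theorem 5.4 | – | Theorem 4.3 |
| $J,E$ | formula | – | – | Theorem 4.3 |
| any other selection | – | – | – | Theorem 4.3 |

Points off the imaginary axis are covered only in the setting of Corollary 5.3. We have not treated real perturbations, perturbations of $P$, or definiteness constraints on the perturbed blocks.
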